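# On the Best Choice of Distance for High Dimensional Ball Divergence Tests Against Normal Location Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how far the choice of distance can reduce the sample size needed by the ball divergence permutation test. We consider two samples of equal size $n\asymp d^\gamma$ from $\mathcal N_d(\mu,I_d)$ and $\mathcal N_d(-\mu,I_d)$, where the coordinates of $\mu$ are $\pm d^{-\beta}$ with unknown signs and $\beta>1/4$. Distances are assumed to have no ties. They may depend on $n$ and $d$, but not on the data. For every such $\beta$, we find the critical value of $\gamma$ for the best metric in each of three classes: all metrics, translation invariant metrics, and translation invariant metrics that are symmetric in the coordinates. When $\|\mu\|=1$, these values are $2/3$, $10/11$ and $1$, while the best test requires only $1/2$. In particular, no $\ell_p$ distance and no strictly increasing generalized distance improves the exponent given by Banerjee and Ghosh for the Euclidean test. The exponent $10/11$ comes from a sharp inequality between the hubness of a distance and the noise level of the test. It is attained by a metric that examines different coordinates at different radii.

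## 1 Introduction

In the two-sample problem, one has independent samples from two distributions $F$ and $G$ on $\mathbb R^d$ and has to decide whether $F=G$. Many tests use the data only through pairwise distances. Examples include the graph-based tests of Friedman and Rafsky (1979) and Schilling (1986), the energy test of Baringhaus and Franz (2004), and kernel tests with radial kernels (Gretton et al., 2012). Ramdas et al. (2015) showed that, under suitable conditions, energy and Gaussian kernel tests match specialized tests for high dimensional means. Yan and Zhang (2023) described which moments these tests detect at a given sample size. Sarkar and Ghosh (2018) and Zhu and Shao (2021) showed that leaving the Euclidean distance can greatly enlarge the class of detectable alternatives.

Pan et al. (2018) introduced ball divergence, which compares the masses that $F$ and $G$ give to random balls. Banerjee and Ghosh (2022) studied its permutation test in high dimension, both for the $\ell_2$ distance and for the generalized distances
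$$\varphi_{h,\psi}(x,y)=h\Big\{\frac1d\sum_{q=1}^d\psi(|x_q-y_q|^2)\Big\}.$$
They obtained minimax rate optimality when separation is measured by ball divergence itself. For $F=\mathcal N_d(d^{-\beta}\mathbf 1_d,I_d)$, $G=\mathcal N_d(-d^{-\beta}\mathbf 1_d,I_d)$ and sample sizes of order $d^\gamma$, their Proposition 4.1 (we use the numbering of the arXiv version) states that the $\ell_2$ test is consistent when $\gamma>\max\{0,\min\{2\beta,4\beta-1\}\}$. Their impossibility result covers $\gamma<2\beta-1$. This leaves open whether the first exponent can be lowered, either by a finer analysis or by a better distance.

In this article, we answer this question for equal sample sizes and for data-independent distances without ties. No $\varphi_{h,\psi}$ with strictly increasing $h$ and $\psi$ lowers the exponent, even if these functions change with $d$. We then allow unknown signs in the mean vector, so that a distance cannot be tailored to the direction of the shift. In this setting, we find the best exponent among all translation invariant metrics, and also among all metrics. We know of no earlier lower bound for the ball divergence test that holds uniformly over distances and exceeds the bound valid for all tests.

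The obstruction is related to hubness, the tendency of some observations to be close to unusually many others (Radovanović et al., 2010). Chen (2026) quantified how hubs affect a Euclidean nearest-neighbor test. We show that a translation invariant distance can respond to a shift only by having hubs, and that these hubs add noise to the ball divergence statistic.

Section 2 describes the test and identifies its noise level. Section 3 gives the lower bounds, and Section 4 gives metrics that attain them. Section 5 discusses the remaining questions. The Appendix contains the proofs.

## 2 The ball divergence test and its noise level

By a *dissimilarity* we mean a symmetric Borel function $\rho:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ that has no ties: for almost every $u$, every level set of $\rho(\cdot,u)$ has Lebesgue measure zero. It may depend on $n$ and $d$, but not on the data. Every norm gives a dissimilarity, as does every $\varphi_{h,\psi}$ with strictly increasing $h$ and $\psi$. Write
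$$B(u,v)=\{x:\rho(x,u)\le\rho(v,u)\}.$$

Let $F$ and $G$ have densities, and put $N=2n$ with $n\ge3$. Let $U_1,\dots,U_n\sim F$ and $U_{n+1},\dots,U_N\sim G$ be independent. A *labelling* is a vector $\eta\in\{-1,1\}^N$ with sum zero. The observed labelling $\varepsilon$ has its first $n$ entries equal to $1$. The statistic of Banerjee and Ghosh (2022) is $T(\varepsilon)$, where
$$T(\eta)=\frac1{n(n-1)}\sum_{i\ne j,\ \eta_i=\eta_j}\big\{\hat F_{ij}(B(U_i,U_j))-\hat G_{ij}(B(U_i,U_j))\big\}^2 .$$
Here $\hat F_{ij}$ and $\hat G_{ij}$ are the empirical distributions of the points labelled $1$ and $-1$, with $U_i$ and $U_j$ left out. For a fixed $\alpha\in(0,1)$, the test rejects when $T(\varepsilon)$ exceeds the $(1-\alpha)$ quantile of $T(\eta)$ over all labellings.

Let $H=(F+G)/2$ and $D(u,v)=\frac12(F-G)(B(u,v))$. For independent $U,V,U',V'\sim H$, define
$$\theta^2=\mathbb E D(U,V)^2,\qquad \kappa^2=\mathbb E\,\mathrm{Cov}_H\big(\mathbf 1_{B(U,V)},\mathbf 1_{B(U',V')}\big)^2,\qquad \sigma=\kappa+n^{-1/2}.$$
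The covariance is computed with the two balls held fixed. The ball divergence between $F$ and $G$ equals $8\theta^2$.

Banerjee and Ghosh (2022) proved consistency when $n\theta^2\to\infty$. However, a small value of $n\theta^2$ does not imply low power, because the permutation distribution may be highly concentrated. We therefore need the following technical lemma.

**Lemma 2.1.** *Let $n\to\infty$, with $d,F,G$ and $\rho$ allowed to vary.*

*(a) If $n\theta^2/\sigma\to0$, the power of the test converges to $\alpha$.*

*(b) If $n\theta^2/\sigma\to\infty$ and $\mathbb ED(U,V)^4=o(n\theta^4)$, the power converges to $1$.*

The proof uses the replacement method for multilinear forms and U-statistics (Mossel et al., 2010; Huang et al., 2023) and the approach of Hoeffding (1952) to permutation tests.

The next lemma shows that requiring the triangle inequality costs nothing.

**Lemma 2.2.** *Fix $n$, $d$, a dissimilarity $\rho$ and finitely many pairs $(F,G)$. There is a metric without ties, inducing the usual topology, whose test agrees with that of $\rho$ with probability arbitrarily close to $1$ under each pair. It can be taken translation invariant if $\rho$ is.*

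## 3 Lower bounds when the sample sizes increase with the dimension

From now on, $d\to\infty$, $n\asymp d^\gamma$ with $\gamma>0$, and
$$F=\mathcal N_d(\mu,I_d),\qquad G=\mathcal N_d(-\mu,I_d),\qquad \mu\in\mathcal M_d=\{-d^{-\beta},d^{-\beta}\}^d .$$
We assume $\beta>1/4$, since otherwise the $\ell_2$ test is consistent for every $\gamma>0$ (Banerjee and Ghosh, 2022). Put $\tau=d^{-2\beta}$, so that $d\tau^2\to0$. We write $\mathbb E_\mu$ for the average over $\mathcal M_d$, and *average power* refers to this average. An upper bound on average power also bounds the worst-case power over all $\mu$ of the same length. The notation $\lesssim$ hides constants that do not depend on $n,d,\mu$ or $\rho$.

We consider three classes of dissimilarities.

- $\mathcal D_1$ consists of all dissimilarities.
- $\mathcal D_2$ consists of those of the form $\rho(x,y)=\varrho(x-y)$.
- $\mathcal D_3$ consists of the members of $\mathcal D_2$ for which $\varrho$ is invariant under permutations of the coordinates.

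For unrestricted tests in this normal model, the critical exponent is $\gamma_0=2\beta-\frac12$, and it is attained by using the distance between the sample means (see Bai and Saranadasa, 1996; Ingster and Suslina, 2003). We shall show that the critical exponents of the three classes are
$$\begin{aligned}
\gamma_1&=\max\big\{\gamma_0,\ \tfrac23\min\{2\beta,\,4\beta-1\}\big\},\\
\gamma_2&=\max\big\{\gamma_0,\ \min\{\tfrac{20}{11}\beta,\,4\beta-1\}\big\},\\
\gamma_3&=\min\{2\beta,\,4\beta-1\}.
\end{aligned}$$

| $\beta$ | any test | $\mathcal D_1$ | $\mathcal D_2$ | $\mathcal D_3$ |
|---|---|---|---|---|
| $1/3$ | $1/6$ | $2/9$ | $1/3$ | $1/3$ |
| $1/2$ | $1/2$ | $2/3$ | $10/11$ | $1$ |
| $1$ | $3/2$ | $3/2$ | $20/11$ | $2$ |
| $3$ | $11/2$ | $11/2$ | $11/2$ | $6$ |

### 3.1 Tests based on arbitrary distances

A fixed set cannot respond strongly to shifts in most directions. The next lemma shows that this remains true for a ball determined by two observations.

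**Lemma 3.1.** *For every $\rho\in\mathcal D_1$, we have $\mathbb E_\mu\theta^2\lesssim\tau+d\tau^2$.*

Since $\sigma\ge n^{-1/2}$ for every distance, we obtain the first lower bound.

**Theorem 3.1.** *If $\gamma<\gamma_1$, then for every sequence of dissimilarities, the limit superior of the average power is at most $\alpha$.*

Thus, for $1/4<\beta<3/4$, no dissimilarity allows the test to reach the optimal exponent $\gamma_0$.

### 3.2 Tests based on translation invariant distances

Let $\rho\in\mathcal D_2$ and $\nu=\mathcal N_d(0,I_d)$. Let $\kappa_0$ be the value of $\kappa$ when $F=G=\nu$. For independent $U,V\sim\nu$, composing $\rho$ with the distribution function of $\rho(U,V)$ changes balls only by null sets. So we may assume that $\rho(U,V)$ is uniform on $[0,1]$. Define
$$g_r(u)=\nu\{x:\rho(x,u)\le r\},\qquad \mathcal V_r=\mathrm{Var}\,g_r(U),\qquad \mathcal V=\int_0^1\mathcal V_r\,dr .$$
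The number $g_r(u)$ is the proportion of the population within distance $r$ of $u$, so $\mathcal V$ measures hubness.

Under translation invariance, shifting the distribution is equivalent to moving the center of the ball. The part of the signal that is linear in $\mu$ is therefore controlled by $\mathcal V$.

**Lemma 3.2.** *For $\rho\in\mathcal D_2$, we have $\kappa\ge\kappa_0/8$ for every $\mu$, and*
$$\mathbb E_\mu\theta^2\lesssim\tau(\mathcal V+n^{-2})\log n+d\tau^2\kappa_0 .$$

The main step is to show that hubness forces noise.

**Lemma 3.3.** *For every $\rho\in\mathcal D_2$, we have $\mathcal V\lesssim\kappa_0^{4/5}$.*

Together, these lemmas give $\mathbb E_\mu(n\theta^2/\sigma)\lesssim n^{11/10}\tau\log n+nd\tau^2$. This leads to the following theorem.

**Theorem 3.2.** *If $\gamma<\gamma_2$, then for every sequence in $\mathcal D_2$, the limit superior of the average power is at most $\alpha$.*

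### 3.3 Tests based on generalized distances

When $\rho\in\mathcal D_3$, all the functions $g_r$ lie close to a small space of symmetric polynomials. This improves Lemma 3.3.

**Lemma 3.4.** *There is an absolute constant $C$ such that $\mathcal V\lesssim e^{C\sqrt{\log n}}\kappa_0+n^{-2}$ for every $\rho\in\mathcal D_3$.*

**Theorem 3.3.** *If $\gamma<\gamma_3$, then for every sequence in $\mathcal D_3$, the average power converges to $\alpha$. For the distances $\ell_p$, $1\le p\le\infty$, and $\varphi_{h,\psi}$ with strictly increasing $h$ and $\psi$, the power at $\mu=d^{-\beta}\mathbf 1_d$ itself converges to $\alpha$. Here $p$, $h$ and $\psi$ may depend on $d$.*

**Remark 1.** For $1/4<\beta\le1/2$, we have $\gamma_3=2\gamma_0$. On the scale of exponents, these tests therefore need at least the square of the optimal sample size.

**Remark 2.** In Figure 3 of Banerjee and Ghosh (2022), the power for $\beta=0.5$ and $\gamma=0.9$ levels off near $0.84$. Theorem 3.3 shows that it must eventually fall to $\alpha$. The ratio $n/d$ decreases slowly in that experiment and is still about $1/2$ at the largest dimension used.

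## 4 Distances that attain the lower bounds

We use three examples, one for each class.

**Example 1.** Let $\rho(x,y)=e^{-x^\top y}$. Its balls are half-spaces, so the statistic resembles the projection-averaging statistic of Kim et al. (2020), with directions taken from the sample. The use of centered inner products to reduce hubness appears in Suzuki et al. (2013).

**Example 2.** Let $M=\min\{\lfloor n^{1/5}\rfloor,d-1\}$. For a large number $L$, define
$$m(z)=1+\big\lfloor M\,\mathrm{frac}(Lz_d^2)\big\rfloor,\qquad \varrho(z)=m(z)+\frac{|z_{m(z)}|}{1+|z_{m(z)}|},\qquad \rho(x,y)=\varrho(x-y),$$
where $\mathrm{frac}$ denotes the fractional part. The last coordinate assigns each pair of points to one of $M$ ranges of distances, almost at random. Within the $m$-th range, pairs are ordered by their difference in the $m$-th coordinate. Compared with using one coordinate, this divides the signal by $M^2$ and the noise by $M^{5/2}$. The choice of $M$ stops this process when the noise reaches $n^{-1/2}$ or the coordinates run out.

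**Example 3.** Let $\rho$ be the $\ell_2$ distance.

**Lemma 4.1.** *For large $d$, the following hold uniformly over $\mu\in\mathcal M_d$.*

*(a) In Example 1, $\theta^2\asymp\tau+d\tau^2$, $\mathbb ED^4\lesssim\theta^4$ and $\kappa\lesssim d^{-1/2}+\theta^2$.*

*(b) In Example 2, if $L=L(n,d,\beta)$ is large enough, then $\theta^2\asymp\tau M^{-2}$, $\mathbb ED^4\lesssim\theta^4$ and $\kappa\lesssim M^{-5/2}+\theta^2$.*

*(c) In Example 3, $\theta^2\gtrsim\tau+d\tau^2$.*

Combining this with Lemmas 2.1 and 2.2 shows that all three lower bounds are sharp.

**Theorem 4.1.** *Let $j\in\{1,2,3\}$ and $\gamma>\gamma_j$. There is a sequence of metrics in $\mathcal D_j$, each inducing the usual topology, for which the power converges to $1$ uniformly over $\mu\in\mathcal M_d$.*

**Remark 3.** The case $j=3$ is the consistency statement in Proposition 4.1 of Banerjee and Ghosh (2022). Their argument averages over the center of the ball before squaring, which loses the term $\tau$ needed for $\beta>1/2$. We therefore include a proof.

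**Remark 4.** The exponent $4/5$ in Lemma 3.3 cannot be increased. A larger exponent would improve Theorem 3.2 at $\beta=1/2$ and contradict Theorem 4.1.

## 5 Concluding remarks

For the normal shifts considered here, we have found the best sample size exponent of the ball divergence test in three classes of distances. Among all metrics without ties, the optimal exponent $\gamma_0$ is attainable exactly when $\beta\ge3/4$. Among translation invariant ones, it is attainable exactly when $\beta\ge11/4$. With coordinate symmetry as well, it is not attainable for any $\beta>1/4$. Example 2 serves to establish sharpness, and we do not propose it for data analysis.

Our results do not cover unequal sample sizes, ties, data-dependent distances or the boundary cases $\gamma=\gamma_j$. It would also be interesting to find the best exponent among norms. At $\beta=1/2$, our results place it between $10/11$ and $1$.

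## Appendix: Proofs and mathematical details

Let $P_k$ be the law of $U_k$. Then $P_k\le2H$ and $\sum_kP_k=NH$. Define $\xi_x\in L^2(H\otimes H)$ and an operator $A:L^2(H)\to L^2(H\otimes H)$ by
$$\xi_x(u,v)=\mathbf 1\{x\in B(u,v)\}-H(B(u,v)),\qquad Aw=\int w(x)\xi_x\,dH(x).$$
The operator $A^*A$ has kernel $K(x,y)=\langle\xi_x,\xi_y\rangle$, and the kernel of $AA^*$ is the covariance in the definition of $\kappa$. Both operators have Hilbert–Schmidt norm $\kappa$. Hence
$$\|Aw\|^2\le\kappa\|w\|^2,\qquad \int\langle g,\xi_x\rangle^2dH(x)\le\kappa\|g\|^2. \tag{1}$$

The ball $B_t(u)=\{x:H(B(u,x))\le t\}$ has $H$-mass $t$. For $V\sim H$, the ball $B(u,V)$ coincides, up to a null set, with $B_t(u)$ for a uniformly distributed $t$. So, with $C_{u,u'}(s,t)=H(B_s(u)\cap B_t(u'))-st$,
$$\kappa^2=\mathbb E\int_0^1\!\!\int_0^1C_{U,U'}(s,t)^2\,ds\,dt. \tag{2}$$

Let $F_u$ and $G_u$ be the distribution functions of $\rho(\cdot,u)$ under $F$ and $G$. They are continuous for almost every $u$, so $\int(F_u-G_u)^2d(F_u-G_u)=0$. Therefore
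$$\theta^2=\tfrac12\iint D^2\,dF\,dF+\tfrac12\iint D^2\,dG\,dG. \tag{3}$$

Finally, let $e_k(g)=g(U_k)-\int g\,dP_k$. Tensor products of the $e_k$ with different index sets are orthogonal. So, for $p\le4$ and sums over distinct indices,
$$\Big\|\sum(e_{i_1}\otimes\dots\otimes e_{i_p})(f_{i_1\dots i_p})\Big\|_2\lesssim N^{p/2}\max\|f_{i_1\dots i_p}\|_{L^2(H^p)}. \tag{4}$$
All multiple sums over sample indices below are over distinct indices.

**Lemma A.1.** *Let $J(u,x,y)=\int\xi_x(u,v)\xi_y(u,v)\,dH(v)$, $D_{ij}=D(U_i,U_j)$ and $m_{ij}=\sum_{k\ne i,j}\eta_k\varepsilon_k$. Put*
$$\Lambda(\eta)=\frac1{N^{3}}\sum_{i,j}m_{ij}^2D_{ij}^2,$$
$$Q(\eta)=\frac1N\sum_{k,l}\eta_k\eta_l(e_k\otimes e_l)(K)+\frac1{N^{2}}\sum_{i,k,l}\eta_k\eta_l(e_i\otimes e_k\otimes e_l)(J).$$
*There are a constant $c_n>0$ and a random variable $Z_0$, neither depending on $\eta$, such that*
$$c_nT(\eta)-Z_0=\Lambda(\eta)+Q(\eta)+R(\eta),\qquad \mathbb E|R(\eta)|\lesssim\theta\sqrt{N\sigma}+\sqrt{\sigma/N}.$$

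**Proof.** We first remove the restriction $\eta_i=\eta_j$ from $T$. Fix $i$, and list the other points by increasing distance from $U_i$. Let $x_1,\dots,x_{N-1}$ be their labels multiplied by $\eta_i$. Put $a=1/(n-1)$ and $y_r=x_1+\dots+x_r+ar$.

If $U_j$ is in position $r+1$ and $x_{r+1}=1$, counting the points of each label in $B(U_i,U_j)$ gives $|\hat F_{ij}-\hat G_{ij}|=(n-1)|y_r|/\{n(n-2)\}$. So the center $U_i$ contributes a fixed multiple of $\sum_{r=0}^{N-2}(1+x_{r+1})y_r^2$. Let $q(z)=\{(z-a)^3-(z-a)\}/3$. For $x=\pm1$,
$$(1+x)y^2=q(y+x+a)-q(y)+(1-a)\big(y-\tfrac{1+a}2\big)^2+c_a,$$
where $c_a$ depends only on $a$. The terms involving $q$ telescope, and $y_0,y_{N-1}$ do not depend on $\eta$. Hence $T(\eta)$ is a fixed increasing affine function of $N^{-3}\sum_{i,j}W_{ij}^2$, where
$$W_{ij}=\sum_{k\ne i,j}\eta_k\mathbf 1\{U_k\in B(U_i,U_j)\}+\eta_i\big(ar_{ij}-\tfrac{1+a}2\big)$$
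and $r_{ij}$ counts the indices $k\ne i,j$ with $U_k\in B(U_i,U_j)$.

Put $p_{ij}=H(B(U_i,U_j))$, $\xi_k^\circ=\xi_{U_k}-\varepsilon_kD=e_k(\xi)$ and $S_{ij}=\sum_{k\ne i,j}\eta_k\xi_k^\circ(U_i,U_j)$. Since $\sum_k\eta_k=0$,
$$W_{ij}=m_{ij}D_{ij}+S_{ij}+w_{ij}+E_{ij},\qquad w_{ij}=\eta_i(p_{ij}-\tfrac12)-\eta_jp_{ij}.$$
Here $E_{ij}=\eta_i(ar_{ij}-2p_{ij}-a/2)$ is bounded and $\|E_{ij}\|_2\lesssim N^{-1/2}$. Also, $\|S_{ij}\|_2\lesssim\sqrt N$ and $\|D_{ij}\|_2\lesssim\theta$. Up to an $L^1$ error $O(\theta+N^{-1})$, it follows that
$$\frac1{N^3}\sum W_{ij}^2=\Lambda(\eta)+\frac1{N^3}\sum S_{ij}^2+\frac2{N^3}\sum(m_{ij}D_{ij}+w_{ij})S_{ij}. \tag{5}$$

Write $m_{ij}D_{ij}+w_{ij}=g_{ij}(U_i,U_j)$, where $\|g_{ij}\|\lesssim\bar g:=N\theta+1$. The last sum in (5) has centered summands indexed by $(i,j,k)$. Two summands are uncorrelated unless they share at least two indices, or share only the index $k=k'$. There are $O(N^4)$ pairs of the first kind, each with covariance $O(\bar g^2)$. There are $O(N^5)$ pairs of the second kind. For these, integrating out $U_i,U_j,U_{i'},U_{j'}$ and using (1) bounds the covariance by $O(\bar g^2\kappa)$. Since $N\sigma\ge1$, the last term of (5) has $L^2$ norm $O(\bar g\sqrt{\sigma/N})$.

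The diagonal part $Z_0'=N^{-3}\sum_{i,j,k}\xi_k^\circ(U_i,U_j)^2$ of the middle term does not depend on $\eta$, and we absorb it in $Z_0$. The off-diagonal part is
$$N^{-3}\sum_{i,j,k,l}\eta_k\eta_l\big((P_i+e_i)\otimes(P_j+e_j)\otimes e_k\otimes e_l\big)(f),\qquad f(u,v,x,y)=\xi_x(u,v)\xi_y(u,v).$$
Expand the first two factors. A sum of the $P_j$ with at most three indices omitted is $NH+O(1)$ in total variation. By (4), the terms with $P_i\otimes P_j$ and $e_i\otimes P_j$ give $Q(\eta)$ up to an $L^2$ error $O(N^{-1})$. The term with $e_i\otimes e_j$ has norm $O(N^{-1})$. The term with $P_i\otimes e_j$ has norm $O(N^{-1/2}\|J'\|+N^{-1})$, where $J'=\int f\,dH(u)$.

It remains to bound $J'$. We have
$$\|J'\|^2=\mathbb E\,\mathrm{Cov}_H(\mathbf 1_{B(U,V)},\mathbf 1_{B(U',V)})^2\le\mathbb E\sup_{s,t}C_{U,U'}(s,t)^2 .$$
Each $C_{u,u'}$ is $1$-Lipschitz in each argument. If $|C|=c$ at some point, then $|C|\ge c/2$ on a square of side $c/4$, so $\sup C^4\le64\iint C^2$. Now (2) gives $\|J'\|^2\le8\kappa$. All the errors are within the stated bound. ∎

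**Lemma A.2.** *Suppose $n\theta^2/\sigma\to0$. Every subsequence has a further subsequence and an atomless law $\mathcal L$ with the following property. If deterministic labellings $\eta,\eta'$ satisfy*
$$\Big|\sum_{k\le n}\eta_k\eta_k'\Big|+\Big|\sum_{k>n}\eta_k\eta_k'\Big|=o(n), \tag{6}$$
*then $(Q(\eta),Q(\eta'))/\sigma$ converges in law to $\mathcal L\otimes\mathcal L$.*

**Proof.** *Step 1: Gaussian replacement.* We replace the $e_k$, one at a time, by independent centered Gaussian processes with the same covariances. By (1), the kernels satisfy
$$|K|,|J|\le1,\qquad \|K\|\le\kappa,\qquad \sup_x\int K(x,y)^2dH(y)\le\kappa .$$
These bounds are preserved by conditional expectation on the product of a finite partition. By $L^2$ approximation, we may therefore treat each $e_k$ as a finite dimensional vector in this step. Both versions of $e_k$ satisfy $\|e_k(g)\|_p\lesssim\|g\|_{L^p(H)}$ for $p=2,4$.

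At any stage, the part of $Q(\eta)$ involving the index $k$ is $\Delta_k=e_k(g_k)$, where
$$g_k(x)=\frac{2\eta_k}N\sum_{l\ne k}\eta_le_l(K(x,\cdot))+\frac1{N^2}\sum_{i,l\ne k}(e_i\otimes e_l)(f_{il,x}),\qquad |f_{il,x}|\le3 .$$
In the fourth moment of either sum, a term vanishes unless every index in it occurs at least twice. Consequently,
$$\mathbb Eg_k(x)^4\lesssim N^{-2}\Big(\int K(x,\cdot)^2dH\Big)^2+N^{-3}\int K(x,\cdot)^4dH+N^{-4}.$$
Integrating in $x$ gives $\mathbb E\Delta_k^4\lesssim\kappa^3N^{-2}+\kappa^2N^{-3}+N^{-4}\lesssim\sigma^3N^{-2}$. Similarly, $\mathbb E\Delta_k^2\lesssim\sigma^2/N$. By the Cauchy–Schwarz inequality,
$$\sigma^{-3}\sum_k\mathbb E|\Delta_k|^3\lesssim(N\sigma)^{-1/2}\to0 .$$
The pair $(Q(\eta),Q(\eta'))$ is affine in $e_k$, and replacement preserves its first two conditional moments. Taylor's formula now shows that the original and Gaussian pairs, divided by $\sigma$, have the same weak limits.

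*Step 2: representation by Wiener integrals.* Define an isometry $L_\eta:L^2(H)\to\bigoplus_kL^2(P_k)$ by $L_\eta g=N^{-1/2}(\eta_kg)_k$. Define $L_{\mathbf 1}$ in the same way with all signs positive. The operator $L_\eta^*L_{\eta'}$ is multiplication by $N^{-1}\sum_k\eta_k\eta_k'\,dP_k/dH$. This function is bounded by $1$ for any two sign vectors, and it tends to zero uniformly under (6).

Regard $J$ as an operator from any one of its three arguments to the other two. We claim that
$$\text{each of these three operators has norm at most }\sqrt\kappa. \tag{7}$$
For the argument $x$, we have $\int w(x)J(u,x,y)\,dH(x)=\int(Aw)(u,v)\xi_y(u,v)\,dH(v)$, and (1) applies. The argument $y$ is the same. For the argument $u$, the Gram kernel is $\iint C_{u,u'}^2$. It takes values in $[0,1]$ and has mean $\kappa^2$, so its Hilbert–Schmidt norm is at most $\kappa$. This proves (7).

Put $K_\eta=(L_\eta\otimes L_\eta)K$ and $J_\eta=(L_{\mathbf 1}\otimes L_\eta\otimes L_\eta)J$. Up to an $L^2$ error $o(\sigma)$, the Gaussian version of $Q(\eta)$ equals
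$$I_2(K_\eta)+N^{-1/2}I_3(J_\eta), \tag{8}$$
where $I_p$ is the multiple Wiener integral over $\bigoplus_kL^2(P_k)$.

To see this, note that the exact kernels are obtained from those in (8) by centering each argument under its $P_k$ and deleting the blocks with repeated indices. The deleted blocks have norm $O(\kappa N^{-1/2}+N^{-1})$. Centering changes $K_\eta$ by $O(\theta\sqrt\kappa)$, by (1) and the identity $\int K(x,y)\,dP_k(x)=\varepsilon_k\langle D,\xi_y\rangle$. Centering changes each isometry by a contraction of rank at most two, so by (7) it changes $N^{-1/2}J_\eta$ by $O(\sqrt{\kappa/N})$. All these quantities are $o(\sigma)$.

*Step 3: the limit.* We use two results on multiple Wiener integrals of fixed orders with convergent variances.

- If all contractions of orders $1,\dots,p-1$ of a symmetric kernel of order $p$ with itself tend to zero in norm, its integral is asymptotically normal (Nualart and Peccati, 2005).
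- If finitely many integrals converge in law separately, and all contractions of positive order between different kernels tend to zero, they converge jointly to independent limits (Nourdin and Rosiński, 2014; Nourdin et al., 2016).

It suffices to bound the contractions before symmetrization.

Let $\lambda_j$ be the eigenvalues of $K$. For every $\eta$, the variable $I_2(K_\eta)$ has the law of $\sum_j\lambda_j(Z_j^2-1)$, with independent standard normal $Z_j$. Pass to a subsequence along which $\kappa/\sigma$ and each $\lambda_j/\sigma$ converge, and $N^{-1/2}/\sigma\to c$. Then $I_2(K_\eta)/\sigma$ converges to a variable of the form $\sum_ja_j(Z_j^2-1)+bZ$, with variance $2\lim\kappa^2/\sigma^2$. The contractions between $K_\eta/\sigma$ and $K_{\eta'}/\sigma$ tend to zero because $\|L_\eta^*L_{\eta'}\|\to0$.

If $c=0$, the cubic term in (8) is negligible and $\kappa/\sigma\to1$. The limit is then atomless, and we are done.

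If $c>0$, then $\kappa\to0$. We have $\|J\|^2=\iint(s\wedge t-st)^2\,ds\,dt=1/90$. The variance of $I_3(J_\eta)$ is the sum of the inner products of $J_\eta$ with its six permutations. Two of these equal $\|J\|^2$. Each of the other four is at most $\kappa$ in absolute value, by (2) and the bound
$$\Big|\int J(u,x,y)J(x,u,y)\,dH(y)\Big|\le\iint|C_{u,x}(s,t)|\,ds\,dt .$$
So the variance tends to $1/45$.

By (7), every contraction of $J_\eta$ or $J_{\eta'}$ in one or two arguments with a kernel of bounded norm tends to zero. Every full contraction of $J_\eta$ with $J_{\eta'}$ contains a factor $L_\eta^*L_{\eta'}$, and so it also tends to zero. Hence the cubic terms are asymptotically normal, and the four integrals are asymptotically independent. The resulting law $\mathcal L$ does not depend on the labellings and has a nondegenerate normal component. ∎

**Proof of Lemma 2.1.** Put $Z(\eta)=c_nT(\eta)-Z_0$. The test is unchanged if $T$ is replaced by $Z$.

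(a) Since $\mathbb E\Lambda(\eta)\lesssim N\theta^2$, Lemma A.1 gives $\mathbb E|Z(\eta)-Q(\eta)|=o(\sigma)$ uniformly in $\eta$. Work along a subsequence given by Lemma A.2. Two independent uniform labellings satisfy (6) in probability, as do $\varepsilon$ and a uniform labelling.

Let $\hat{\mathcal L}$ be the permutation distribution function of $Z/\sigma$. It follows that $\mathbb E\hat{\mathcal L}(t)\to\mathcal L(t)$ and $\mathbb E\hat{\mathcal L}(t)^2\to\mathcal L(t)^2$ for every $t$. As $\mathcal L$ is continuous, $\hat{\mathcal L}\to\mathcal L$ uniformly in probability. Also, $Z(\varepsilon)/\sigma$ converges in law to $\mathcal L$. So the permutation p-value is asymptotically uniform, and the power tends to $\alpha$. The initial subsequence was arbitrary.

(b) By (4), $\|Q(\eta)\|_2\lesssim\sigma$. Hence $\mathbb E|Q(\eta)+R(\eta)|=o(N\theta^2)$ uniformly in $\eta$. For a uniform labelling, $\mathbb Em_{ij}^2\lesssim N$, so $\mathbb E\Lambda\lesssim\theta^2$. By Markov's inequality, the critical value of $Z$ is $o_P(N\theta^2)$.

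For $\eta=\varepsilon$, we have $m_{ij}=N-2$. By (3), $\sum D_{ij}^2$ has mean $N(N-1)\theta^2$. Its variance is $O(N^3\mathbb ED^4)=o(N^4\theta^4)$. Thus $Z(\varepsilon)/(N\theta^2)\to1$ in probability, and the power tends to $1$. ∎

**Proof of Lemma 2.2.** After a strictly increasing transformation, $\rho$ takes values in $[1,2]$. Let $f(x,y)=\mathbb E\rho(x+sZ,y+sZ')$ with independent $Z,Z'\sim\nu$. This function is symmetric, Lipschitz and real analytic, with values in $[1,2]$. It converges to $\rho$ almost everywhere as $s\to0$.

For small $s$, it has no ties. Otherwise $f(\cdot,u)$ would be constant for a set of $u$ of positive measure. Analyticity and symmetry would then make $f$ constant, which is impossible for small $s$.

Take $L$ larger than the Lipschitz constant of $f$, and put $\rho'(x,y)=\min\{L\|x-y\|,f(x,y)\}$. The triangle inequality for $\rho'$ follows from that for the norm and from
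$$f(x,y)\le L\|x-z\|+f(z,y),\qquad f(x,y)\le2\le f(x,z)+f(z,y).$$
The metric $\rho'$ has no ties, equals $L\|x-y\|$ near the diagonal, and inherits translation invariance.

The test depends only on the order of the distances from each observation to the others, and these are almost surely distinct. Taking $s$ small and then $L$ large preserves all these orders with probability arbitrarily close to $1$. ∎

In the next proofs, we write $\nu_\mu=\mathcal N_d(\mu,I_d)$ and $b(B)=\int_Bx\,d\nu(x)$, so that $\|b(B)\|\le1$. Let $R_\mu(x)=e^{\mu^\top x-\|\mu\|^2/2}-1-\mu^\top x$ and $k(t)=e^t-1-t$. With inner products in $L^2(\nu)$,
$$\nu_\mu(B)-\nu(B)=\mu^\top b(B)+\langle R_\mu,\mathbf 1_B\rangle,\qquad \langle R_\mu,R_{\mu'}\rangle=k(\mu^\top\mu'). \tag{9}$$
Thus, for independent and identically distributed $\mu,\mu'$, the operator $\mathbb E(R_\mu\otimes R_\mu)$ has squared Hilbert–Schmidt norm $\mathbb Ek(\mu^\top\mu')^2$.

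Suppose $S$ is a sum of $d$ independent variables with values $\pm\tau$ and means in $[0,6\tau^2]$. Hoeffding's inequality, together with $d\tau^2\le1$ and $|k(t)|\le t^2e^{|t|}$, gives
$$\{\mathbb Ek(cS)^2\}^{1/2}\lesssim d\tau^2\qquad\text{for }c\in\{1,4\}. \tag{10}$$

**Proof of Lemma 3.1.** Draw $\mu$ uniformly from $\mathcal M_d$, and then draw $U,V$ independently from $\nu_\mu$. By (3) and the symmetry $\mu\mapsto-\mu$, we have $\mathbb E_\mu\theta^2=\mathbb ED(U,V)^2$.

Given $(U,V)$, the ball $B=B(U,V)$ is fixed. The coordinates of $\mu$ are conditionally independent, with means $\bar\mu_q=\sqrt\tau\tanh\{\sqrt\tau(U_q+V_q)\}$. Since $\mathbb E\bar\mu_q^2\le\tau^2(2+4\tau)\le6\tau^2$,
$$\mathbb E\{\mu^\top b(B)\}^2\le\tau+\mathbb E\|\bar\mu\|^2\le\tau+6d\tau^2 .$$

Let $\mu'$ be a conditionally independent copy of $\mu$ given $(U,V)$. Bounding the conditional operator norm by the Hilbert–Schmidt norm and using Jensen's inequality, we get
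$$\mathbb E\langle R_{\pm\mu},\mathbf 1_B\rangle^2\le\{\mathbb Ek(\mu^\top\mu')^2\}^{1/2}.$$
Unconditionally, the products $\mu_q\mu_q'$ are independent and have means $\mathbb E\bar\mu_q^2$. So (10) applies, and (9) completes the proof. ∎

**Proof of Theorem 3.1.** First let $\gamma<\gamma_0$. We use the standard second moment argument. Relative to $F=G=\nu$, the likelihood ratio averaged over $\mathcal M_d$ has second moment $\cosh^d(N\tau)\le e^{dN^2\tau^2/2}\to1$. So every level $\alpha$ test has average power at most $\alpha+o(1)$.

Otherwise, $\frac32\gamma<\min\{2\beta,4\beta-1\}$, and Lemma 3.1 gives
$$\mathbb E_\mu(n\theta^2/\sigma)\lesssim n^{3/2}(\tau+d\tau^2)\to0 .$$
By Markov's inequality, $n\theta^2/\sigma\to0$ uniformly on subsets of $\mathcal M_d$ whose proportion tends to $1$. Lemma 2.1(a) applies to every sequence chosen from these subsets. Hence the average power tends to $\alpha$. ∎

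**Proof of Lemma 3.2.** For any two balls,
$$\mathrm{Cov}_H(\mathbf 1_B,\mathbf 1_{B'})=\tfrac12\mathrm{Cov}_F(\mathbf 1_B,\mathbf 1_{B'})+\tfrac12\mathrm{Cov}_G(\mathbf 1_B,\mathbf 1_{B'})+D(B)D(B'), \tag{11}$$
where $D(B)=\frac12(F-G)(B)$. Each term is a positive semidefinite kernel, and the Hilbert–Schmidt norm is monotone on such kernels. Also, $H^{\otimes4}\ge F^{\otimes4}/16$. By translation invariance, it follows that $\kappa^2\ge\kappa_0^2/64$.

Now let $B=B(U,V)$ with $U,V\sim\nu$ independent of each other and of $\mu$. Translating each integral in (3) gives $\mathbb E_\mu\theta^2=\frac14\mathbb E\{\nu_{2\mu}(B)-\nu(B)\}^2$. In the rest of this proof, and through the proof of Lemma 3.4, $A$, $\xi$ and $B_t(u)$ are defined with $H=\nu$. As $R_{2\mu}$ has mean zero, (10) gives
$$\mathbb E\langle R_{2\mu},\mathbf 1_B\rangle^2=\mathrm{tr}\{A^*A\,\mathbb E_\mu(R_{2\mu}\otimes R_{2\mu})\}\lesssim\kappa_0\,d\tau^2 .$$
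Also, $\mathbb E\{\mu^\top b(B)\}^2=\tau\,\mathbb E\|b(B)\|^2$. By (9), it remains to prove that
$$\mathbb E\|b(B)\|^2=\mathbb E\int_0^1\|b(B_r(U))\|^2dr\lesssim(\mathcal V+n^{-2})\log n. \tag{12}$$

Since $\varrho$ is even, $g_r(u)=\mathbb Ef_r((u+Z)/\sqrt2)$, where $f_r(z)=\mathbf 1\{\varrho(\sqrt2z)\le r\}$ and $Z\sim\nu$. By Mehler's formula, the Hermite components of degree $j$ satisfy $g_r^{(j)}=2^{-j/2}f_r^{(j)}$. With $j_0=\lceil2\log_2n\rceil$, we obtain
$$\sum_{j>j_0}\|g_r^{(j)}\|^2\le n^{-2},\qquad \mathbb E\|\nabla g_r(U)\|^2=\sum_jj\|g_r^{(j)}\|^2\le j_0(\mathcal V_r+n^{-2}). \tag{13}$$

Differentiating the normal density gives $\nabla g_r(u)=-b(\{x:\rho(x,u)\le r\})$. This ball and $B_r(u)$ are nested, and their difference has mass $|g_r(u)-r|$. For any set $E$ and $t>0$,
$$\|b(E)\|\le t\,\nu(E)+\mathbb E(Z_1-t)_+\le t\,\nu(E)+e^{-t^2/2}.$$
Taking $t=\sqrt{2\log n}$ yields
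$$\|b(B_r(u))\|\le\|\nabla g_r(u)\|+|g_r(u)-r|\sqrt{2\log n}+n^{-1}.$$
Since $\mathbb Eg_r(U)=r$, squaring and integrating proves (12). ∎

Hubness is defined through balls of a fixed radius, whereas $\kappa_0$ is defined through balls of a fixed mass. The next lemma connects the two. Put $y_r=g_r-r$ and, for $v\in\{1,\frac12,\frac14,\dots\}$, let $E_v=\{r:v/2<\mathcal V_r\le v\}$, with Lebesgue measure $|E_v|$.

**Lemma A.3.** *For $0<\zeta\le\sqrt v$, there are functions $a_r^\pm\in L^2(\nu)$ such that*
$$a_r^--\zeta\le y_r\le a_r^++\zeta, \tag{14}$$
*and, for every $w$ with $\|w\|\le1$,*
$$\int_{E_v}\|a_r^\pm\|^2dr\le\frac{4\kappa_0|E_v|^{1/2}v^{1/4}}{\zeta},\qquad \int_{E_v}\langle w,a_r^\pm\rangle^2dr\le\frac{16\kappa_0\sqrt v}{\zeta}. \tag{15}$$

**Proof.** Parametrize balls by center and mass. Thus $\xi_x(u,t)=\mathbf 1\{x\in B_t(u)\}-t$ for $t\in[0,1]$, and we set $\xi_x(u,t)=0$ for other real $t$. Viewing $\xi_x$ in $L^2(\nu\otimes dt)$ does not change $A^*A$.

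Let $\omega_r^+(u,t)$ be $\zeta^{-1}$ times the indicator of $g_r(u)<t<g_r(u)+\zeta$. Let $\omega_r^-(u,t)$ be $\zeta^{-1}$ times the indicator of $g_r(u)-\zeta<t<g_r(u)$. Define $a_r^\pm=A^*\omega_r^\pm$. On the support of $\omega_r^+$, nesting of balls gives
$$\xi_x(u,t)\ge\mathbf 1\{\rho(x,u)\le r\}-g_r(u)-\zeta .$$
This also holds for $t>1$, where the right side is negative. Integrate against $\omega_r^+$. Because $\rho$ is symmetric, the indicator integrates to $g_r(x)$. So $a_r^+(x)\ge g_r(x)-r-\zeta$. The other half of (14) follows in the same way.

For $r,s\in E_v$ and either choice of sign,
$$0\le\langle\omega_r^\pm,\omega_s^\pm\rangle\le\frac1\zeta\,\mathbb P\{|g_r(U)-g_s(U)|\le\zeta\}\le\frac1\zeta\min\Big\{1,\frac{16v}{|r-s|^2}\Big\}.$$
Indeed, when $|r-s|\ge4\sqrt v$, the event forces $|y_r(U)-y_s(U)|\ge|r-s|/2$, and $\mathbb E(y_r-y_s)^2\le4v$.

The last bound has integral at most $16\sqrt v/\zeta$ in $s$. The operator $\Omega=\int_{E_v}\omega_r^\pm\otimes\omega_r^\pm\,dr$ has the same nonzero eigenvalues as this Gram kernel. Hence, using Schur's test for the first inequality,
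$$\|\Omega\|_{\rm op}\le16\sqrt v/\zeta,\qquad \|\Omega\|_{\rm HS}^2\le16|E_v|\sqrt v/\zeta^2 .$$
The two integrals in (15) equal $\mathrm{tr}(AA^*\Omega)$ and $\langle Aw,\Omega Aw\rangle$. They are at most $\kappa_0\|\Omega\|_{\rm HS}$ and $\kappa_0\|\Omega\|_{\rm op}$, respectively. ∎

**Proof of Lemma 3.3.** Take $\zeta=\sqrt v/4$. By (14), $y_r^2\le2\zeta^2+2(a_r^+)^2+2(a_r^-)^2$. Integrating with respect to $\nu$ and over $E_v$, and using (15), gives
$$\tfrac38v|E_v|\lesssim\kappa_0|E_v|^{1/2}v^{-1/4}.$$
Hence $v|E_v|\lesssim\kappa_0^2v^{-3/2}$. Since also $|E_v|\le1$, summing over dyadic $v$ yields
$$\mathcal V\le\sum_vv|E_v|\lesssim\sum_v\min\{v,\ \kappa_0^2v^{-3/2}\}\lesssim\kappa_0^{4/5}.\qquad∎$$

**Proof of Lemma 3.4.** Each $y_r$ is symmetric in the coordinates, and so are its Hermite components. Let $w_1,\dots,w_m$ be an orthonormal basis of the symmetric polynomials of degree at most $j_0$. The number of partitions of an integer $j$ is at most $e^{\pi\sqrt{2j/3}}$. So $m\le(j_0+1)e^{\pi\sqrt{2j_0/3}}$, whatever the value of $d$. By (13),
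$$\mathcal V_r\le\sum_{i=1}^m\langle w_i,y_r\rangle^2+n^{-2}.$$

For $w\ge0$ with $\|w\|\le1$, (14) gives $|\langle w,y_r\rangle|\le\zeta+|\langle w,a_r^+\rangle|+|\langle w,a_r^-\rangle|$. Apply this to the positive and negative parts of each $w_i$, and use (15). We get
$$\tfrac12v|E_v|\le(20m\zeta^2+n^{-2})|E_v|+O(m\kappa_0\sqrt v/\zeta).$$
For $v\ge8n^{-2}$, the choice $\zeta^2=v/(160m)$ gives $v|E_v|\lesssim m^{3/2}\kappa_0$. There are $O(\log n)$ such dyadic values of $v$, and the others contribute $O(n^{-2})$. Therefore $\mathcal V\lesssim m^{3/2}\kappa_0\log n+n^{-2}$, which proves the lemma. ∎

**Proof of Theorems 3.2 and 3.3.** Put $\sigma_0=\kappa_0+n^{-1/2}$. By Lemma 3.2,
$$\mathbb E_\mu\frac{n\theta^2}{\sigma}\lesssim n\tau\log n\,\frac{\mathcal V+n^{-2}}{\sigma_0}+nd\tau^2 .$$
On $\mathcal D_2$, Lemma 3.3 bounds the fraction on the right by $O(\sigma_0^{-1/5})=O(n^{1/10})$. So the right side tends to zero if $\gamma<\min\{20\beta/11,4\beta-1\}$. On $\mathcal D_3$, Lemma 3.4 bounds the fraction by $n^{o(1)}$. So the right side tends to zero if $\gamma<\gamma_3$.

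In both cases, the average power tends to $\alpha$ by the last step in the proof of Theorem 3.1. The first step of that proof covers $\gamma<\gamma_0$. Finally, the distances named in Theorem 3.3 are also invariant under sign changes of the coordinates. Their power is therefore constant on $\mathcal M_d$. ∎

**Proof of Lemma 4.1.** Write a center drawn from $F$ as $U=\mu+Z$. The event
$$\mathcal E=\{\|\mu\|\le\mu^\top Z\le2\|\mu\|,\ \ d/2\le\|Z\|^2\le2d\}$$
has probability bounded away from zero. On this event, $\mu^\top U>0$ and $(\mu^\top U)^2/d\asymp\tau+d\tau^2\to0$.

(a) Put $\hat u=u/\|u\|$, $a=\mu^\top\hat u$ and $s=v^\top\hat u$. With $\Phi$ the standard normal distribution function,
$$2D(u,v)=\Phi(a-s)-\Phi(-a-s).$$
Thus $|D|\le|a|$ always, and $|D|\gtrsim|a|$ when $|a|,|s|\le1$. By (3) and the event $\mathcal E$, we get $\theta^2\gtrsim\tau+d\tau^2$.

For $U\sim H$, we have $\mathbb E\|U\|^{-8}\lesssim d^{-4}$ and $\mathbb E(\mu^\top U)^8\lesssim(\|\mu\|+\|\mu\|^2)^8$. The Cauchy–Schwarz inequality gives $\mathbb ED^4\lesssim(\tau+d\tau^2)^2$. This proves the first two claims.

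By Mehler's formula, two half-spaces with unit normals $\hat u,\hat u'$ have covariance at most $|\hat u^\top\hat u'|$ in absolute value, under either $F$ or $G$. Again by the Cauchy–Schwarz inequality, $\mathbb E(\hat U^\top\hat U')^2\lesssim(d+\|\mu\|^4)/d^2\lesssim1/d$. So (11) gives $\kappa\lesssim d^{-1/2}+\theta^2$.

(b) The function $\varrho$ is even, and each level set lies in two hyperplanes. So $\rho\in\mathcal D_2$. Fix $n$, $d$ and $\mu$, and let $L\to\infty$.

Take finitely many independent points, each from $F$ or $G$, with last coordinates $t_i$. Every nontrivial integer combination $\sum_{i<j}c_{ij}(t_i-t_j)^2$ is a nonconstant polynomial in normal variables, and so has a density. By the Riemann–Lebesgue lemma, the variables $\mathrm{frac}\{L(t_i-t_j)^2\}$ converge jointly to independent uniform variables. Hence the labels $m(\cdot)$ of the pairs converge in total variation to independent uniform labels on $\{1,\dots,M\}$. They are independent of the first $d-1$ coordinates.

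Each of $\theta^2$, $\mathbb ED^4$ and $\kappa^2$ is a finite linear combination of probabilities involving at most eight such points. We may therefore compute their limits using independent labels.

Condition on a center $u$, a radius point $v$ and their label $m$. Let $\mathcal I$ be the interval with center $u_m$ and radius $|v_m-u_m|$. A further point $x$ belongs to the ball with conditional probability
$$\frac{m-1}M+\frac1M\mathbf 1\{x_m\in\mathcal I\}.$$
Its memberships in balls with different centers are conditionally independent given $x$. Thus, in the limit,
$$D=\frac{D_m(\mathcal I)}M,\qquad D_m=\tfrac12\{\mathcal N(\mu_m,1)-\mathcal N(-\mu_m,1)\}.$$
We always have $|D_m(\mathcal I)|\le\sqrt\tau$. We have $|D_m(\mathcal I)|\gtrsim\sqrt\tau$ when $u_m\in[2,3]$ and $|v_m-u_m|\in[\frac12,1]$, an event with probability bounded away from zero. So $\theta^2\asymp\tau M^{-2}$ and $\mathbb ED^4\lesssim\theta^4$ in the limit.

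The limiting covariance of two balls with labels $m$ and $m'$ is
$$M^{-2}\,\mathrm{Cov}_H\big(\mathbf 1\{x_m\in\mathcal I\},\mathbf 1\{x_{m'}\in\mathcal I'\}\big).$$
If $m=m'$, which has probability $1/M$, its absolute value is at most $M^{-2}$. If $m\ne m'$, its absolute value is at most $\tau M^{-2}$, by (11) and independence of the coordinates under $F$ and $G$. Hence the limit of $\kappa^2$ is at most $M^{-5}+\tau^2M^{-4}$. Since $\mathcal M_d$ is finite, one large $L$ gives the stated bounds for every $\mu$.

(c) Let $f_{d,\lambda}$ be the noncentral chi-square density with $d$ degrees of freedom and noncentrality $\lambda$. The derivative of its distribution function with respect to $\lambda$ is $-f_{d+2,\lambda}$. The squared distance from $u$ has noncentrality $\lambda=\|u-\mu\|^2$ under $F$, and $\lambda'=\lambda+4\mu^\top u$ under $G$. Therefore
$$2\int D(u,v)\,dF(v)=\int_\lambda^{\lambda'}\!\!\int f_{d+2,s}(t)f_{d,\lambda}(t)\,dt\,ds. \tag{16}$$

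On $\mathcal E$, we have $\lambda\asymp d$ and $0<\lambda'-\lambda=o(\sqrt d)$. The two densities in (16) are those of $(Z_1+\sqrt s)^2+\chi^2_{d+1}$ and $(Z_1+\sqrt\lambda)^2+\chi^2_{d-1}$. Their total variation distance therefore tends to zero, uniformly in $s\in[\lambda,\lambda']$.

By Chebyshev's inequality, the minimum of these densities has mass at least $1/2$ on an interval of length $O(\sqrt d)$. By the Cauchy–Schwarz inequality, the inner integral in (16) is $\gtrsim d^{-1/2}$. So $\int D(u,v)^2dF(v)\gtrsim(\mu^\top u)^2/d$ on $\mathcal E$, and (3) proves the claim. ∎

**Proof of Theorem 4.1.** We apply Lemma 2.1(b) along arbitrary sequences $\mu\in\mathcal M_d$, which gives uniform convergence.

If $\gamma>\gamma_3$, use Example 3. By Lemma 4.1(c), $n\theta^2\to\infty$. Also, $\sigma\le2$ and $\mathbb ED^4\le\theta^2=o(n\theta^4)$. So the power tends to $1$.

If $\gamma>\gamma_1$, use Example 1. Lemma 4.1(a) gives the fourth moment condition and
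$$\frac{n\theta^2}{\sigma}\gtrsim\min\big\{n\tau\sqrt d,\ n,\ n^{3/2}(\tau+d\tau^2)\big\}\to\infty .$$

Finally, let $\gamma>\gamma_2$. If $\gamma>4\beta-1$, Example 3 applies. Otherwise $\gamma>\max\{20\beta/11,\,2\beta-\frac12\}$, and we use Example 2. Since $n^{-1/2}\le M^{-5/2}$, Lemma 4.1(b) gives the fourth moment condition and
$$\frac{n\theta^2}{\sigma}\gtrsim\min\{n\tau\sqrt M,\ n\}\asymp\min\big\{n^{11/10}\tau,\ n\tau\sqrt d,\ n\big\}\to\infty .$$

By Lemma 2.2, the dissimilarities of Examples 1 and 2 can be replaced by metrics in $\mathcal D_1$ and $\mathcal D_2$ that induce the usual topology, while changing the power by at most $1/d$ at every $\mu\in\mathcal M_d$. ∎
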